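# The remainder in the large deviations principle for L-statistics

Claude

*Autonomous unpublished manuscript*

**Summary:** We study how far the Large Deviations Principle (LDP) for L-statistics can be made quantitative. For every law on $[0,1]$ and every score bounded by 1, the upper bound holds at each sample size $n\ge2$, with speed $n-1$, a factor $18n$ and an enlargement of the set by $2/n$. A version for Laplace functionals needs only an exponential moment. Both follow from an inequality for order statistics whose constant is optimal. We then construct examples showing that the lower bound admits no such improvement. For laws on $[0,1]$, the log-Laplace transform exceeds its large deviations approximation by at most $\frac12\log n+O(1)$. It can fall short by a quantity of order $n^{(1-s)/(3+s)}$ for Hölder scores of exponent $s\in[0,1)$, and of order $n^{1/5}$ for scores of bounded variation. These three orders are exact in the worst case.

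*A.M.S. subject classification:* Primary: 60F10, secondary: 62G30, 26D15

*Key words and phrases:* Large deviations, L-statistics, spacings, Hardy inequality

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$. Denote by $X_{(1)}\le\dots\le X_{(n)}$ their order statistics and by $F_n$ their empirical distribution function. Given a Borel score $a:[0,1]\to[-1,1]$, we consider the L-statistic

$$A_n=\sum_{i=1}^nX_{(i)}\int_{(i-1)/n}^{i/n}a(t)\,dt=T(F_n),\qquad T(G)=\int_0^1a(t)G^{-1}(t)\,dt. \tag{1.1}$$

Up to normalization, trimmed means and Gini's mean difference are of this form. With $K$ the Kullback information, the relevant rate function is

$$I_0(r)=\inf\{K(G,F):T(G)=r\}.$$

It need not be convex.

The logarithmic asymptotics of the tails of $A_n$ go back to Groeneboom, Oosterhoff and Ruymgaart [12] and to Groeneboom and Shorack [13]. Boistard [3] proved a functional LDP for $F_n^{-1}$ in $L_2(0,1)$ and obtained the following result by contraction.

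**Theorem 1.1** *(Boistard 2007) Assume that $E\exp(tX_1^2\varphi(X_1))<\infty$ for some $t>0$ and some $\varphi$ tending to $+\infty$ at $\pm\infty$. Then, for every score in $L_2(0,1)$, $A_n$ satisfies a LDP with good rate function $I_0$.*

Wang, Wang and Wu [20] later found the exact tail condition for this functional LDP, and Duffy, Macci and Torrisi [9] proved one in a Skorohod topology. All these results leave an unspecified term $o(n)$ in the exponent. Our subject is the size of that term.

Finer results exist for deviations which tend to zero (Vandemaele and Veraverbeke [19], Gao and Zhao [10], Gribkova [11]). They also exist for exponential samples, where the Laplace transform is explicit (Section 3 of [3]; Jiang, Shao and Yang [14]). Boistard points out that her computation of this transform seems hard to extend to other laws.

Several general non-asymptotic tools apply to special cases. The inequality of Csiszár [6] for convex sets covers the upper tail when $a$ is non-decreasing. The method of types [8] loses a factor $(n+1)^m$ for a law carried by $m$ points. The mean field bounds of Lacker, Mukherjee and Yeung [15] require strong log-concavity. Without such structure, one can cover the space of laws on $[0,1]$ by Wasserstein balls of radius $\delta$, as in Bolley, Guillin and Villani [4]. This enlarges the set by $\delta$ and costs a factor at least $e^{c/\delta}$. Chaining, as used by Cesa-Bianchi and Lugosi [5], improves on a single covering but still loses a power of $n$ in the exponent.

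We show that the two halves of the LDP behave very differently. If $F$ is carried by $[0,1]$ and $|a|\le1$, then for every Borel set $B$ and every $n\ge2$,

$$P(A_n\in B)\le18\,n\,\exp\big(-(n-1)\inf\{I_0(r):\operatorname{dist}(r,B)\le2/n\}\big). \tag{1.2}$$

No regularity or convexity is assumed. To our knowledge, no bound with a polynomial factor was available in this generality. In the other direction, we construct laws on $[0,1]$ and Hölder or monotone scores for which the probabilities are smaller than the LDP predicts by a stretched exponential factor. For the Laplace transform we determine the exact worst-case orders on both sides. Unbounded scores are not considered.

Section 2 proves (1.2) and its versions for unbounded laws. Section 3 contains the constructions and the matching bounds. Section 4 shows that the remainder in the upper bound of the functional LDP of [3] can be of order at least $n^{3/7}$, so that the results of Section 2 do not extend to general functionals of $F_n^{-1}$. The classical tools we use are stated in an appendix.

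We identify a law with its distribution function, and $G,H$ denote laws with a finite mean. Lebesgue measure on $[0,1]$ is $\lambda$. We write $I_0(B)=\inf_BI_0$ and $B^\epsilon=\{x:\operatorname{dist}(x,B)\le\epsilon\}$. When $Ee^{|X_1|}<\infty$, the *remainder* is

$$R_n=\log Ee^{nA_n}-n\Lambda,\qquad\text{where}\quad\Lambda=\sup_G\{T(G)-K(G,F)\}.$$

Finally, put $A(t)=\int_t^1a$. For $G$ carried by $[0,1]$, Fubini's theorem gives

$$T(G)=\int_0^1A(G(x))\,dx. \tag{1.3}$$

## 2 A finite-sample upper bound for L-statistics

The results are stated in Subsection 2.1, illustrated in Subsection 2.2 and proved in Subsection 2.3.

### 2.1 Main inequalities

For $n\ge2$, let

$$\Delta=\{u:0<u_1<\dots<u_n<1\},\qquad\pi(u)=\prod_{i=1}^{n-1}(u_{i+1}-u_i).$$

The first theorem bounds an integral over $\Delta$ by a maximal product of spacings. A supremum over the empty set is 0.

**Theorem 2.1** *Let $\phi_i:(0,1)\to\mathbb R$ and $w_i:(0,1)\to[0,\infty)$ be Borel functions, and put $S(u)=\sum_i\phi_i(u_i)$ and $w(u)=\prod_iw_i(u_i)$. Let $f_0,f_1\in L_2(0,1)$ be non-negative. If $B$ is a Borel subset of an interval of length $\ell$ and $\epsilon>0$, then*

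$$\int_\Delta f_0(u_1)f_1(u_n)\,w(u)\,1_{S(u)\in B}\,du\le e^{n-1}\sqrt{1+\ell/\epsilon}\;\|f_0\|_2\|f_1\|_2\sup_{u\in\Delta:\,S(u)\in B^\epsilon}w(u)\pi(u). \tag{2.1}$$

*For each $n$, the constant $e^{n-1}$ is optimal.*

Taking $\phi_i=0$ and $B=\{0\}$ removes the indicator, the square root and the constraint. We call this the *unconstrained form* of (2.1).

Products of spacings are a classical substitute for the Kullback information (Ranneby [17]). This leads to our main bound.

**Theorem 2.2** *Let $n\ge2$ and $|a|\le1$.*

*(i) If $F$ is carried by $[0,1]$, then for every Borel set $B$,*
$$P(A_n\in B)\le18\,n\,e^{-(n-1)I_0(B^{2/n})}.$$

*(ii) If $Ee^{6|X_1|}<\infty$ and $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz with $\psi(0)=0$, then, with an absolute constant $C$,*
$$Ee^{n\psi(A_n)}\le C\,n^{5/2}\,E\big(e^{6|X_1|}\big)\,e^{(n-1)\sup(\psi-I_0)}.$$

*(iii) If $1\le p\le\infty$ and $e^{4|X_1|}\in L_p$, then*
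$$Ee^{nA_n}\le11\,n^{1/2+1/p}\,\big\|e^{4|X_1|}\big\|_p\,e^{(n-1)\Lambda}.$$

Under the tail conditions of [3], parts (ii) and (iii) apply, the latter for every finite $p$. In particular $R_n\le(\frac12+o(1))\log n$. Theorem 3.1 shows that the exponent $\frac12$ is optimal. We do not claim that the powers of $n$ in (i) and (ii) are.

### 2.2 Examples

**Example 2.3** *The range of a uniform sample.*

In the unconstrained form, take $f_0=f_1=1$ and $w(u)=e^{-\beta(u_n-u_1)}$. As $\beta\to\infty$,

$$\int_\Delta w=\int_0^1\frac{(1-t)t^{n-2}}{(n-2)!}e^{-\beta t}dt\sim\beta^{-(n-1)}.$$

Since $te^{-\beta t}\le1/(e\beta)$, we have $\sup w\pi\le(e\beta)^{-(n-1)}$. This proves the last assertion of Theorem 2.1.

**Example 2.4** *The lower tail of Gini's mean difference.*

For $a(t)=2t-1$ we have $A_n=n^{-2}\sum_{i<j}|X_i-X_j|$ and $A(t)=t(1-t)$. For every law on $[0,1]$,

$$P(A_n\le r)\le18\,n\exp\Big(-(n-1)\inf\Big\{K(G,F):\int_0^1G(1-G)\le r+\frac2n\Big\}\Big).$$

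The constraint set is not convex in general, so Csiszár's inequality does not apply to it.

### 2.3 Proofs

The key is a weighted Hardy inequality. It is used $n-1$ times, so any constant larger than $e$ would change the exponential rate. The proof adapts an idea from the heat kernel estimates of Aronson [1] and Davies [7]: an $L_2$ norm is weighted by means of a Hamilton–Jacobi equation. The last step is the Riccati argument for Hardy inequalities (see Beesack [2]).

**Lemma 2.5** *Let $g:(0,1)\to[0,\infty)$ be bounded and Borel, and let $\Phi(y)=\sup_{x<y}g(x)(y-x)$. For every non-negative $f\in L_2(0,1)$, with the convention $0/0=0$,*

$$\int_0^1\Big(\frac1{\Phi(y)}\int_0^ygf\Big)^2dy\le e^2\int_0^1f^2.$$

**Proof:** Replace $g(x)$ by $\lim_{x'\downarrow x}\sup_{(0,x']}g$, for $x\in[0,1)$. This increases $g$ and leaves $\Phi$ unchanged. Hence we may assume that $g$ is non-decreasing, right-continuous and not identically zero. Let $x_0=\inf\{g>0\}$. Only $y>x_0$ contributes to the integral.

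For $y\in(x_0,1)$ and $t\in(0,1]$, set

$$\varphi(t,y)=\log\max_{0\le x\le y}g(x)(y-x)^t+t-t\log t,\qquad\bar\varphi(y)=\int_0^1\varphi(t,y)\,dt.$$

By upper semicontinuity, the maximum is attained at some $x_t<y$. Fix $y$ and put $v(t)=\log((y-x_t)/t)$.

The logarithm of the maximum is convex in $t$, has $\log(y-x_t)$ as a subgradient, and tends to $\log g(y-)$ as $t\downarrow0$. Therefore $v$ is integrable and $\varphi(t,y)=\log g(y-)+\int_0^tv$. Since $\varphi(1,y)=\log(e\Phi(y))$,

$$\bar\varphi(y)-\log g(y-)=\int_0^1(1-t)v(t)\,dt,\qquad\log(e\Phi(y))-\bar\varphi(y)=\int_0^1t\,v(t)\,dt. \tag{2.2}$$

For $y'>y$, using $x_t$ as a competitor gives

$$\varphi(t,y')-\varphi(t,y)\ge t\log\frac{y'-x_t}{y-x_t}\ge0.$$

So $\bar\varphi$ is non-decreasing, and Fatou's lemma yields $\bar\varphi'(y)\ge\int_0^1e^{-v}$ wherever $\bar\varphi$ is differentiable. Apply Jensen's inequality with the probability densities $2(1-t)$ and $2t$, and use (2.2). For almost every $y$,

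$$2\bar\varphi'\ge\int_0^12(1-t)e^{-v}dt+\int_0^12te^{-v}dt\ge g^2e^{-2\bar\varphi}+\frac{e^{2\bar\varphi}}{(e\Phi)^2}.$$

Thus the non-increasing function $W=e^{-2\bar\varphi}$ satisfies $-W'\ge g^2W^2+(e\Phi)^{-2}$ almost everywhere.

Let $x_0<b<b'<1$ and $J(y)=\int_b^ygf$. The singular part of $dW$ is non-positive, so

$$0\le J(b')^2W(b')\le\int_b^{b'}\Big(2JgfW-J^2g^2W^2-\frac{J^2}{(e\Phi)^2}\Big)\le\int_b^{b'}\Big(f^2-\frac{J^2}{(e\Phi)^2}\Big).$$

Let $b\downarrow x_0$ and $b'\uparrow1$, and use monotone convergence. □

**Proof of Theorem 2.1.** By monotone convergence we may assume that the $w_i$ are bounded. We integrate one variable at a time and keep the partial sum of the $\phi_i$ as an additional coordinate. Updating this coordinate is a translation, which preserves $L_2$ norms.

*Step 1.* Suppose that the $\phi_i$ take integer values, and let $B,D\subset\mathbb Z$ be finite and non-empty. We prove that

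$$\int_\Delta f_0f_1w\,1_{S\in B}\le e^{n-1}\sqrt{\frac{|B+D|}{|D|}}\,\|f_0\|_2\|f_1\|_2\sup_{S(u)\in B+D-D}w(u)\pi(u). \tag{2.3}$$

On $(0,1)\times\mathbb Z$, define

$$g_1(x,z)=w_1(x)1_D(z-\phi_1(x)),\qquad r_1(x,z)=f_0(x)1_D(z-\phi_1(x)).$$

Given $g_i$ and $r_i$, put $\Phi_i(y,z)=\sup_{x<y}g_i(x,z)(y-x)$ and

$$\begin{aligned}g_{i+1}(y,z+\phi_{i+1}(y))&=w_{i+1}(y)\Phi_i(y,z),\\ r_{i+1}(y,z+\phi_{i+1}(y))&=\frac1{\Phi_i(y,z)}\int_0^yg_i(x,z)r_i(x,z)\,dx.\end{aligned}$$

These functions are measurable, because $\Phi_i(\cdot,z)$ is monotone. Apply Lemma 2.5 for each $z$ and sum over $z$. For fixed $y$, the map $z\mapsto z+\phi_{i+1}(y)$ is a bijection of $\mathbb Z$. Hence $\|r_{i+1}\|\le e\|r_i\|$ in $L_2((0,1)\times\mathbb Z)$, and

$$\|r_n\|\le e^{n-1}\sqrt{|D|}\,\|f_0\|_2.$$

Unfolding the recursion for $g_i$ gives

$$g_n(y,z)=\sup\{w(u)\pi(u):u\in\Delta,\ u_n=y,\ z-S(u)\in D\}.$$

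In the recursion for the product $g_ir_i$, the factor $\Phi_i$ cancels. This remains valid when $\Phi_i(y,z)=0$, since $g_i(\cdot,z)$ then vanishes on $(0,y)$. Consequently

$$\sum_{z\in B+D}\int_0^1f_1(y)(g_nr_n)(y,z)\,dy=\int_\Delta f_0f_1w\;\big|(S+D)\cap(B+D)\big|\ge|D|\int_\Delta f_0f_1w\,1_{S\in B}.$$

On the left-hand side, $g_n$ is at most the supremum in (2.3). The Cauchy–Schwarz inequality now gives (2.3).

*Step 2.* In the general case, let $\delta>0$ be small. Apply (2.3) to the functions $\lfloor\phi_i/\delta\rfloor$, whose sum we call $\tilde S$, and to the sets

$$\tilde B=\{z\in\mathbb Z:\operatorname{dist}(\delta z,B)\le n\delta\},\qquad D=\{0,\dots,\lfloor\epsilon/\delta\rfloor-2n\}.$$

We have $|S-\delta\tilde S|\le n\delta$. So $S\in B$ implies $\tilde S\in\tilde B$, and $\tilde S\in\tilde B+D-D$ implies $S\in B^\epsilon$. Moreover $|\tilde B+D|\le|D|+\ell/\delta+2n$. Letting $\delta\to0$ proves (2.1). □

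**Proof of Theorem 2.2.** Write $X_{(i)}=F^{-1}(U_{(i)})$, where $(U_{(i)})$ has density $n!$ on $\Delta$. Then $A_n=S(U_{(1)},\dots,U_{(n)})$ with $\phi_i(x)=F^{-1}(x)\int_{(i-1)/n}^{i/n}a$. Set

$$\theta(x)=\max\Big(1,\frac{nx}2\Big),\quad\rho(x)=\max\Big(\Big|F^{-1}\Big(\frac x2\Big)\Big|,\Big|F^{-1}\Big(\frac{1+x}2\Big)\Big|\Big),\quad\sigma(u)=\rho(u_1)+\rho(u_n).$$

*Step 1.* We attach a law $G_u$ to each $u\in\Delta$. To the points $u_i$, add $u_1/2$ if $nu_1>2$, and add $(1+u_n)/2$ if $n(1-u_n)>2$. This gives points $v_0<\dots<v_N$ with $n-1\le N\le n+1$. Let $q$ be the piecewise affine function with $q(j/N)=v_j$, and let $G_u$ have quantile function $F^{-1}\circ q$.

By (5.1), $K(G_u,F)\le-\frac1N\sum_j\log(N(v_j-v_{j-1}))$. Since $(n/N)^N\le e$,

$$n^{n-1}\pi(u)\,\theta(u_1)\,\theta(1-u_n)=\prod_{j=1}^Nn(v_j-v_{j-1})\le e\cdot e^{-(n-1)K(G_u,F)}. \tag{2.4}$$

We have $u_i=q(t_i)$, where $t_i$ is one of $\frac{i-1}{n-1},\frac{i-1}n,\frac in,\frac i{n+1}$. All four numbers lie in $[\frac{i-1}n,\frac in]$. Summing the oscillations of the monotone function $F^{-1}\circ q$ over these intervals, we get

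$$n|S(u)-T(G_u)|\le F^{-1}(v_N)-F^{-1}(v_0)\le\sigma(u). \tag{2.5}$$

Also $|S(u)|\le\sigma(u)$ and $|T(G_u)|\le\sigma(u)$. Hence, for $\psi$ as in (ii) and $\Lambda_\psi=\sup(\psi-I_0)$,

$$n\psi(S(u))\le(n-1)\psi(T(G_u))+2\sigma(u)\le(n-1)\big(\Lambda_\psi+K(G_u,F)\big)+2\sigma(u). \tag{2.6}$$

*Step 2.* For $\kappa\ge0$, let $f_0(x)=e^{\kappa\rho(x)}/\theta(x)$ and $f_1(x)=e^{\kappa\rho(x)}/\theta(1-x)$. We have $\theta\ge1$, $\int_0^1\theta^{-2}\le4/n$ and $\|e^{2\kappa\rho}\|_p\le2^{1/p}\|e^{2\kappa|X_1|}\|_p$. By Hölder's inequality,

$$\|f_0\|_2\|f_1\|_2\le4n^{-1+1/p}\big\|e^{2\kappa|X_1|}\big\|_p.$$

Let $\tilde w$ be either $1$ or $e^{nS}$. Apply Theorem 2.1 to the product function $w(u)=\tilde w(u)/(f_0(u_1)f_1(u_n))$. By (2.4) and the bound $4\,n!\,e^nn^{-n}\le11\sqrt n$,

$$E(\tilde w\,1_{A_n\in B})\le11\,n^{\frac12+\frac1p}\big\|e^{2\kappa|X_1|}\big\|_p\sqrt{1+\ell/\epsilon}\sup_{S(u)\in B^\epsilon}\tilde w(u)\,e^{-\kappa\sigma(u)-(n-1)K(G_u,F)}. \tag{2.7}$$

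The unconstrained form of (2.7) holds as well.

*Step 3.* For (i), we may assume $B\subset[-1,1]$. Take $\tilde w=1$, $\kappa=0$, $p=\infty$, $\ell=2$ and $\epsilon=1/n$. By the first inequality in (2.5), $S(u)\in B^{1/n}$ implies $T(G_u)\in B^{2/n}$. It remains to note that $11\sqrt{n(1+2n)}\le18n$.

For (iii), use the unconstrained form with $\tilde w=e^{nS}$ and $\kappa=2$, and apply (2.6) with $\psi(x)=x$.

For (ii), take $\tilde w=1$, $\kappa=3$, $p=1$, $\epsilon=1/n$ and $B=[j/n,(j+1)/n)$, with $j\in\mathbb Z$. If $S(u)\in B^{1/n}$, then $\sup_Bn\psi\le n\psi(S(u))+2$ and $\sigma(u)\ge|j|/n-1$. So (2.6) and (2.7) give

$$E\big(e^{n\psi(A_n)}1_{A_n\in B}\big)\le11\sqrt2\,e^3\,n^{3/2}E\big(e^{6|X_1|}\big)\,e^{-|j|/n}\,e^{(n-1)\Lambda_\psi}.$$

Sum over $j$, using $\sum_je^{-|j|/n}\le1+2n$. □

## 3 Exact order of the remainder for laws on $[0,1]$

### 3.1 Statement of the result

Let $\mathcal A$ be one of the following classes of Borel scores bounded by 1. To each class we attach an exponent $\gamma\in(0,\frac13]$.

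- The class $\mathcal H_s$, for $0\le s<1$, consists of the scores with $|a(t)-a(t')|\le|t-t'|^s$ for $t\ne t'$. Here $\gamma=\dfrac{1-s}{3+s}$.
- The class $\mathcal V$ consists of the scores of total variation at most 1. Here $\gamma=\dfrac15$.

In this section, $c$ and $C$ are positive constants which depend only on the class, unless otherwise stated.

**Theorem 3.1** *Let the suprema and infima below run over $a\in\mathcal A$ and all laws $F$ on $[0,1]$. For all large $n$:*

*(i) $\big|\sup R_n-\frac12\log n\big|\le C$.*

*(ii) $-Cn^\gamma\le\inf R_n\le-cn^\gamma$.*

*Moreover:*

*(iii) There exist a non-negative $a\in\mathcal A$, a discrete law $F$ on $[0,1]$ and a level $r$ with $0<I_0(r)<\infty$, none of them depending on $n$, such that for all large $n$ and all $t\ge0$,*

$$R_n\le-\frac{cn^\gamma}{\log^2n},\qquad P(A_n\ge r-t)\le\exp\Big(-nI_0(r)+nt-\frac{cn^\gamma}{\log^2n}\Big). \tag{3.1}$$

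*For $\mathcal A=\mathcal V$, this score is non-decreasing.*

**Remark 3.2** The examples in (iii) satisfy the hypotheses of Theorem 1.1. They show that (1.2) has no counterpart for lower bounds, even if the set is enlarged by any $o(n^{\gamma-1}/\log^2n)$. In the monotone example the set $\{G:T(G)\ge r\}$ is convex, and yet no expansion $P(A_n\ge r)=n^{O(1)}e^{-nI_0(r)}$ of Bahadur–Rao type holds.

### 3.2 The constructions

**Proof of Theorem 3.1 (i).** The upper bound follows from Theorem 2.2 (iii) with $p=\infty$, since $\Lambda\ge T(F)\ge-1$.

For the lower bound, let $F$ be uniform on $\{0,1\}$. If $G\ll F$ gives mass $t$ to 0, then $T(G)=A(t)$ and

$$K(G,F)=k(t):=t\log(2t)+(1-t)\log(2(1-t)).$$

Let $a=-k'$ on $[\frac12-\alpha,\frac12+\alpha]$, and extend it continuously by constants. For small $\alpha>0$ we have $a\in\mathcal A$. The function $A-k$ is constant on this interval and smaller outside it. By Stirling's formula,

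$$e^{R_n}\ge\sum_{|j/n-1/2|\le\alpha}\binom nj2^{-n}e^{nk(j/n)}\ge c\sqrt n.\qquad\square$$

To make $R_n$ very negative, we choose a score which penalizes the fluctuations of $F_n$ at many points, and a law for which the optimal $G$ pays no penalty.

**Lemma 3.3** *Let $\Sigma$ be a closed, at most countable subset of $[0,1]$ which contains 0, 1 and at least one other point. There exist a non-negative $a\in\mathcal A$, non-decreasing if $\mathcal A=\mathcal V$, a law $F$ carried by $\Sigma$ and a level $r$ with $I_0(r)=r-\Lambda\in(0,\infty)$, which have the following property.*

*Suppose that $\Sigma$ contains consecutive points $y_{-1}<y_0<\dots<y_{m+1}$ whose successive distances lie in $[n^{-\gamma}/C_0,\,C_0n^{-\gamma}]$. Then*

$$R_n\le\log(5\sqrt n)-cm$$

*provided $n\ge n_0$, where $c>0$ and $n_0$ depend only on $C_0$ and on the class.*

**Proof:** For $t\in[0,1]$, let $t^+=\min\{x\in\Sigma:x\ge t\}$. Let $G$ be the law of $U^+$, with $U$ uniform, so that $G(y)=y$ for $y\in\Sigma$. Sums without indices run over the components $(y,z)$ of $[0,1]\setminus\Sigma$, which we call gaps. By (1.3), $T(H)=\sum(z-y)A(H(y))$ for $H\ll G$.

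*Step 1.* We construct $a$, a bounded strictly increasing function $\chi$ and a functional $Z\ge0$ such that

$$T(H)\le T(G)+\int\chi\,d(H-G)-Z(H)\qquad\text{for all }H\ll G. \tag{3.2}$$

For $\mathcal H_s$, let $d(t)=(t-y)(z-t)/(z-y)$ on each gap and $d=0$ on $\Sigma$. Then $\frac12\operatorname{dist}(t,\Sigma)\le d(t)\le\operatorname{dist}(t,\Sigma)$ and $|d'|\le1$. Set

$$a=\tfrac12+\tfrac16(1+s)\,d^sd'\ \text{ on the gaps},\qquad a=\tfrac12\ \text{ on }\Sigma.$$

If $t,t'$ lie in the same gap, of length $l$, the increment of $d^sd'$ is at most $|t-t'|^s+2l^{s-1}|t-t'|\le3|t-t'|^s$. Otherwise $d(t)$ and $d(t')$ are both at most $|t-t'|$. Hence $a\in\mathcal H_s$ and $a\ge\frac16$. As $A(t)=\frac12(1-t)-\frac16d(t)^{1+s}$, (3.2) holds with equality for

$$\chi(x)=\frac x2,\qquad Z(H)=\frac16\sum(z-y)\,d(H(y))^{1+s}.$$

For $\mathcal V$, let $a(t)=t^+$. If $(y,z)$ is a gap, then $a\le y$ on $[0,y]$ and $a\ge z$ on $(y,1]$. Therefore

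$$A(t)\le A(y)-\frac{y+z}2(t-y)-\frac{z-y}2|t-y|,\qquad t\in[0,1].$$

Take $t=H(y)$, multiply by $z-y$ and sum. After an integration by parts, this is (3.2) with

$$\chi(x)=\frac{x^2}2,\qquad Z(H)=\frac12\sum(z-y)^2|H(y)-y|.$$

*Step 2.* Add a constant to $\chi$ so that $dF=e^{-\chi}dG$ is a probability measure, and let $r=T(G)$. We have $K(H,F)=K(H,G)+\int\chi\,dH$. By (3.2), $G$ maximizes $T-K(\cdot,F)$. Hence $I_0(r)=K(G,F)=r-\Lambda$, which is finite and positive. Applying (3.2) to $H=F_n$ gives

$$e^{R_n}\le E_F\,e^{\sum_i\chi(X_i)-nZ(F_n)}=E_G\,e^{-nZ(F_n)}. \tag{3.3}$$

*Step 3.* Under $G$ we may write $F_n(y)=y+h(y)$ for $y\in\Sigma$, where $t+h(t)$ is the empirical distribution function of a uniform sample. Put $\eta=n^{-\gamma}$ and

$$\xi_j=\sqrt{n/\eta}\,\big(h(y_j)-h(y_{j-1})\big),\qquad M=\#\{1\le j\le m:|\xi_j|\ge1\}.$$

For $\mathcal V$, since $n\eta^5=1$,

$$nZ(F_n)\ge cn\eta^2\sum_{j=0}^m|h(y_j)|\ge c\sum_{j=1}^m|\xi_j|\ge cM.$$

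For $\mathcal H_s$, consider the event $\|h\|_\infty\le\eta/(2C_0)$. On it, $\operatorname{dist}(F_n(y_j),\Sigma)=|h(y_j)|$ for $0\le j\le m$. Since $n^{1-s}\eta^{3+s}=1$,

$$nZ(F_n)\ge cn\eta\sum_{j=0}^m|h(y_j)|^{1+s}\ge c\sum_{j=1}^m|\xi_j|^{1+s}\ge cM.$$

We have $n\eta^2\ge n^\gamma\ge m/C_0$. By (5.4), the complementary event has probability at most $2e^{-cm}$.

Finally, a uniform sample is a Poisson process of intensity $n$ conditioned to have $n$ points, and this event has probability at least $1/(e\sqrt n)$. For the Poisson process, the $\xi_j$ are independent, and $P(|\xi_j|\ge1)\ge c$ for large $n$ by the central limit theorem. Thus $Ee^{-cM}\le e\sqrt n\,e^{-c'm}$, and (3.3) gives the result. □

**Proof of Theorem 3.1 (iii) and of the upper bound in (ii).** For (ii), apply Lemma 3.3 to the regular grid with $\lceil n^\gamma\rceil$ gaps.

For (iii), take

$$\Sigma=\{0\}\cup\{1/\log_2j:j\ge2\}.$$

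The $j$-th gap has length of order $1/(j\log^2j)$. Let $m=\lfloor n^\gamma/\log^2n\rfloor$. The gaps with $m\le j\le2m+1$ all have length of order $n^{-\gamma}$, so the lemma gives the first bound in (3.1). The second follows from Markov's inequality, because $I_0(r)=r-\Lambda$. □

### 3.3 The matching bound

It remains to show that $R_n\ge-Cn^\gamma$ always holds. We reduce the fluctuations of a uniform sample at a small cost in information, without changing its marginals.

Let $\omega\ge\lambda$ be a measure on $[0,1]$ of mass at most 3, and let $\mathcal T_0=\{0,1\}$. The components of $[0,1]\setminus\mathcal T_k$ are called cells of level $k$. We obtain $\mathcal T_{k+1}$ from $\mathcal T_k$ by adding, in each cell, a median of the restriction of $\omega$ to that cell. There are $2^k$ cells of level $k$. They are open, and each has $\omega$-mass at most $3\cdot2^{-k}$.

**Lemma 3.4** *Define $b\ge2$ by $2b^2=2^{1/\gamma}$, and let $L=\lfloor\gamma\log_2n\rfloor$. There is a law $Q$ of $(U_1,\dots,U_n)$ with uniform marginals and $K(Q,\lambda^{\otimes n})\le Cn^\gamma$, under which $h(t)=\frac1n\sum_i1_{U_i\le t}-t$ satisfies*

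$$\|nh(t)\|_{L_2(Q)}\le Cb^k\quad(t\in\mathcal T_k,\ k\le L),\qquad\|nh(t)\|_{L_2(Q)}\le Cb^L\quad(t\in[0,1]).$$

**Proof:** *Step 1.* Let $N\ge0$, $p\in(0,1)$ and $w\ge15$. We claim that some law $\beta$ has mean $Np$, variance at most $w^2$, and

$$K(\beta,\mathrm{Bin}(N,p))\le\log10+\tfrac12\log(1+N/w^2). \tag{3.4}$$

Let $\sigma^2=Np(1-p)$. If $\sigma\le w$, take the binomial law itself. Otherwise, by (5.3), each of the intervals $(Np-w,Np]$ and $(Np,Np+w]$ has binomial probability at least $(0.24w-2)/\sigma\ge w/(10\sigma)$. Take the mixture of the two conditional laws which has mean $Np$. Its density is at most $10\sigma/w$, which proves the claim.

*Step 2.* Start with $n$ points in the cell of level 0. For $k=1,\dots,L$, split the count $N$ of each cell of level $k-1$ between its two subcells, independently given the previous counts. The left count is drawn from $\beta$, with $p$ the relative length of the left subcell and $w=15b^k$. Then place the points independently and uniformly in their cells of level $L$, and label them at random. This defines an exchangeable law $Q$.

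Binomial splits would produce $\lambda^{\otimes n}$. So the chain rule, (3.4) and the concavity of the logarithm give

$$K(Q,\lambda^{\otimes n})\le\sum_{k=1}^L2^{k-1}\Big(\log10+\tfrac12\log\big(1+2n\,2^{-k/\gamma}\big)\Big)\le C\sum_{k=1}^L2^k(L+1-k)\le C2^L,$$

where we used $n<2^{(L+1)/\gamma}$.

*Step 3.* Let $t$ be the point added at step $k$ in the cell $(y,z)$. Then

$$nh(t)=(1-p)\,nh(y)+p\,nh(z)+\zeta,$$

where $\zeta$ is centered and $\|\zeta\|_2\le15b^k$. By induction, $E_Qh(t)=0$ and $\|nh(t)\|_2\le30b^k$.

The same decomposition holds for any $t$ in a cell $(y,z)$ of level $L$. There $\zeta$ is conditionally a centered binomial variable, and $E\zeta^2\le n(z-y)\le3n2^{-L}\le Cb^{2L}$. This proves the second bound. It also shows that $E_Qh=0$ everywhere, so the marginals are uniform. □

**Proof of the lower bound in Theorem 3.1 (ii).** Fix $G$ with $K(G,F)<\infty$, and let $\nu$ be the image of $\lambda$ under $x\mapsto G(x)$. For $\mathcal V$, modify $a$ on a countable set so that $|a(t')-a(t)|\le\mu((t,t'])$ for $t<t'$, where $\mu$ is a measure of mass at most 1. For $\mathcal H_s$, let $\mu=0$.

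Apply Lemma 3.4 with $\omega=\lambda+\nu+\mu$, and let $Q'$ be the law of $(G^{-1}(U_i))_{i\le n}$ under $Q$. Its marginals are equal to $G$. Hence, as in [6],

$$K(Q',F^{\otimes n})=K(Q',G^{\otimes n})+nK(G,F)\le Cn^\gamma+nK(G,F).$$

By (1.3), $A_n=\int A(t+h(t))\,\nu(dt)$ for this sample, while $T(G)=\int A\,d\nu$. Using (5.2) and $E_Qh=0$, we obtain

$$\log Ee^{nA_n}\ge n\big(T(G)-K(G,F)\big)-Cn^\gamma-n\int E_Q\,\mathcal E(t)\,\nu(dt), \tag{3.5}$$

where $\mathcal E(t)=\big|\int_t^{t+h(t)}(a(t')-a(t))\,dt'\big|$. It suffices to bound the last term by $Cn^\gamma$ and to take the supremum over $G$.

For $\mathcal H_s$, we have $\mathcal E\le|h|^{1+s}$ and $b^L\le n^{(1-\gamma)/2}$. The last term is therefore at most $Cn^{1-(1+s)(1+\gamma)/2}=Cn^\gamma$.

For $\mathcal V$, we have $b=4$. By Fubini's theorem, $\mathcal E(t)\le\int\mathcal E(t,y)\,\mu(dy)$, where

$$\mathcal E(t,y)=\begin{cases}\max(t+h(t)-y,\,0)&\text{if }t<y,\\ \max(y-t-h(t),\,0)&\text{if }y\le t.\end{cases}$$

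Since $t+h(t)$ is non-decreasing, $\mathcal E(t,y)\le|h(\tau)|$ for every $\tau$ in the closed interval with endpoints $t$ and $y$. Choose $\tau$ in the first of the sets $\mathcal T_0,\dots,\mathcal T_L$ which meets this interval, or $\tau=t$ if none does. If the interval misses $\mathcal T_k$, then $t$ and $y$ lie in the same cell of level $k$. Such pairs have $\nu\otimes\mu$-measure at most $3\cdot2^{-k}$. Since $h=0$ on $\mathcal T_0$, the last term of (3.5) is at most

$$C\sum_{k=1}^L2^{-k}4^k+C2^{-L}4^L\le C2^L\le Cn^{1/5}.\qquad\square$$

## 4 The remainder in the functional LDP

In [3], L-statistics are treated as continuous functionals of $F_n^{-1}\in L_2(0,1)$. The next result shows that Theorem 2.2 (ii) fails for general Lipschitz functionals on that space. The counting argument is the usual one for the sums of Shtarkov [18].

**Proposition 4.1** *There is $c>0$ with the following property. For every large $n$, there exist a law $F$ on $[0,1]$ and a 1-Lipschitz functional $\Psi$ on $L_2(0,1)$ such that*

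$$\sup_G\{\Psi(G^{-1})-K(G,F)\}=0,\qquad\log Ee^{n\Psi(F_n^{-1})}\ge cn^{3/7}.$$

**Proof:** Let $m\ge2$, let $F$ be uniform on $\{1/m,2/m,\dots,1\}$, and set

$$\Psi(q)=\inf_{G\ll F}\{K(G,F)+\|q-G^{-1}\|_2\}.$$

This functional is 1-Lipschitz and $0\le\Psi(G^{-1})\le K(G,F)$, which gives the first assertion.

Let $\epsilon=(2m)^{-2/3}$ and suppose that $|dH/dF-1|\le\epsilon$. Then $K(H,F)\le\epsilon^2$, and the oscillation of $\log(dH/dF)$ is at most $4\epsilon$. For $G\ll F$ and $W=\|H^{-1}-G^{-1}\|_2$,

$$K(H,F)-K(G,F)\le\int\log\frac{dH}{dF}\,d(H-G)\le4\epsilon\,\lambda(H^{-1}\ne G^{-1})\le4\epsilon m^2W^2.$$

The left-hand side is thus at most $\min(\epsilon^2,4\epsilon m^2W^2)\le2m\epsilon^{3/2}W=W$. Hence $\Psi(H^{-1})=K(H,F)$.

Let $k=n/m$, and consider integer vectors $(k_j)_{j\le m}$ with sum $n$ and $|k_j-k|\le\epsilon k$. Each of them, as the vector of counts of the sample, contributes to $Ee^{n\Psi(F_n^{-1})}$ the amount

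$$\frac{n!}{n^n}\prod_j\frac{k_j^{k_j}}{k_j!}\ge\prod_j\frac1{e\sqrt{k_j}}\ge(e\sqrt k)^{-m}.$$

To count these vectors, start from one with $|k_j-k|\le1$. Add to it any element of $\{-J,\dots,J\}^m$ with sum zero, where $J=\lfloor\epsilon k\rfloor-1$. Zero is the most frequent value of the sum. So, if $\epsilon k\ge3$, there are at least $(2J+1)^m/(2mJ+1)\ge(\epsilon k)^m/(2n)$ choices. Therefore

$$Ee^{n\Psi(F_n^{-1})}\ge\frac1{2n}\Big(\frac{\epsilon\sqrt k}e\Big)^m,\qquad\epsilon\sqrt k=2^{-2/3}n^{1/2}m^{-7/6}.$$

Choose $m=\lfloor c'n^{3/7}\rfloor$, with $c'$ so small that $\epsilon\sqrt k\ge e^2$. □

## 5 Appendix

We state the classical results used above.

**Kullback information.** For probability measures $Q,P$ and a measurable map $f$,

$$K(Q\circ f^{-1},P\circ f^{-1})\le K(Q,P). \tag{5.1}$$

The chain rule says that the information of a joint law is that of its first marginal plus the mean information of the conditional laws. For a bounded measurable real function $f$,

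$$\log\int e^fdP\ge\int f\,dQ-K(Q,P). \tag{5.2}$$

**Stirling's bounds.** For $n\ge1$, $\sqrt{2\pi n}\le n!\,e^nn^{-n}\le e\sqrt n$.

**Berry–Esseen inequality.** If $\xi$ has law $\mathrm{Bin}(N,p)$ with variance $\sigma^2>0$, and $\mathcal N$ is the standard normal distribution function, then

$$\sup_x|P(\xi\le Np+\sigma x)-\mathcal N(x)|\le1/\sigma. \tag{5.3}$$

**Dvoretzky–Kiefer–Wolfowitz inequality** (Massart [16]). For an i.i.d. sample and $t>0$,

$$P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}. \tag{5.4}$$

## References

[1] D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.*, 73:890–896, 1967.

[2] P. R. Beesack. Hardy's inequality and its extensions. *Pacific J. Math.*, 11:39–61, 1961.

[3] H. Boistard. Large deviations for L-statistics. *Statist. Decisions*, 25(2):89–125, 2007.

[4] F. Bolley, A. Guillin, and C. Villani. Quantitative concentration inequalities for empirical measures on non-compact spaces. *Probab. Theory Related Fields*, 137:541–593, 2007.

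[5] N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43:247–264, 2001.

[6] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 12(3):768–793, 1984.

[7] E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*, 109:319–333, 1987.

[8] A. Dembo and O. Zeitouni. *Large deviations techniques and applications*. Springer, New York, second edition, 1998.

[9] K. R. Duffy, C. Macci, and G. L. Torrisi. Sample path large deviations for order statistics. *J. Appl. Probab.*, 48(1):238–257, 2011.

[10] F. Gao and X. Zhao. Delta method in large deviations and moderate deviations for estimators. *Ann. Statist.*, 39(2):1211–1240, 2011.

[11] N. Gribkova. Cramér type large deviations for trimmed L-statistics. *Probab. Math. Statist.*, 37(1):101–118, 2017.

[12] P. Groeneboom, J. Oosterhoff, and F. H. Ruymgaart. Large deviation theorems for empirical probability measures. *Ann. Probab.*, 7(4):553–586, 1979.

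[13] P. Groeneboom and G. R. Shorack. Large deviations of goodness of fit statistics and linear combinations of order statistics. *Ann. Probab.*, 9(6):971–987, 1981.

[14] H. Jiang, J. Shao, and Q. Yang. Sharp large deviations for a class of normalized L-statistics and applications. *Statist. Papers*, 62, 2021.

[15] D. Lacker, S. Mukherjee, and L. C. Yeung. Mean field approximations via log-concavity. arXiv:2206.01260, 2022.

[16] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18(3):1269–1283, 1990.

[17] B. Ranneby. The maximum spacing method. An estimation method related to the maximum likelihood method. *Scand. J. Statist.*, 11:93–112, 1984.

[18] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission*, 23(3), 1987.

[19] M. Vandemaele and N. Veraverbeke. Cramér type large deviations for linear combinations of order statistics. *Ann. Probab.*, 10(2):423–434, 1982.

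[20] R. Wang, X. Wang, and L. Wu. Sanov's theorem in the Wasserstein distance: a necessary and sufficient condition. *Statist. Probab. Lett.*, 80:505–512, 2010.
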